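# A Short Proof of the Fang–Post Conditions for Higher-degree Stochastic Dominance Optimality and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang and Post (2017) describe Stochastic Dominance (SD) optimality and efficiency for discrete distributions by systems of convex inequalities. We give a short, self-contained proof that these systems are necessary at every degree, and sufficient for optimality of degree 1 to 4 and efficiency of degree 2 to 5. The key step subtracts a geometric sequence from a sequence of at most four numbers. It yields an explicit utility function with at most one knot between consecutive outcome levels. As in the original construction, the derivative of order $N-1$ may jump at degree $N$. For sufficiency at degree four and above, the upper bound of the outcome domain must be included as an outcome level. Examples show that the result is false without these two provisions. We also specify which trivial solutions are excluded and correct some misprints in the efficiency system.

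**Keywords:** Decision Analysis, Stochastic Dominance, Expected Utility, Multiply Monotone Functions, Moment Problem.

## 1 Introduction

A prospect is SD optimal if some permissible decision maker would select it from a finite menu ([Fish74], [BBRS85]). SD efficiency is the corresponding notion when the prospects can be combined into portfolios ([Post03]). Testing either property requires a search over an infinite-dimensional set of utility functions.

[PK13] replace this search with linear systems, which are exact at low degrees. [FP17] take the values of utility and its derivatives at the outcome levels as unknowns. Their main result (Theorems 1 and 2) gives necessary conditions at every degree $N$. The conditions are also sufficient for optimality if $N\le4$ and for efficiency if $N\le5$.

The difficult part is to recover a utility function from a solution. [FP17] refer to earlier studies for $N=1,2$. For $N=3$ and $N=4$, they construct separate pairs of upper and lower envelopes, using six auxiliary parameters in all, and then mix the envelopes. The verification for $N=4$ is left to analogy. They mention another proof in the working paper [Fang14], which we have not been able to consult.

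Our proof needs no envelopes. The inequalities for a subinterval concern only the difference between the Taylor polynomials at its endpoints. In suitable coordinates, a power $(\theta-x)^{N-1}$ becomes a geometric sequence, and the inequalities for $N\le4$ say that the difference is a non-negative log-convex sequence. Such a sequence of length at most four is a geometric sequence plus a surplus in its first and last entries. The difference is therefore a non-negative combination of three powers. Truncating these powers and adding them up gives the utility function, by one formula for all four degrees.

The underlying ideas have a history. Truncated powers generate the multiply monotone functions ([Will56]) and serve as representative utility functions ([RS89]). [KS03] and [CMP15] use this representation to study interpolation, and [BC27] relate stochastic orders to moment problems. For $N=4$, our three-term decomposition is the upper principal representation of classical moment theory ([KS53]; see also [CF91]). Our necessity argument is essentially that of [FP17], applied to one power at a time. What we add is the direct route from their inequalities to a utility function. It uses only integration by parts, the binomial theorem and the discriminant of a quadratic, and none of the results just cited.

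The printed statements of [FP17] need some care. We allow the jumps that occur in their own construction, include the upper bound of the domain as a node for sufficiency at $N\ge4$, exclude indifferent decision makers, and correct misprints in the efficiency system. Section 8 shows why each adjustment is needed. Appendix A contains all proofs. References to numbered items in [FP17] follow the manuscript of March 9, 2017.

## 2 Preliminaries

There are $M$ prospects $x_1,\dots,x_M$ with outcomes in $\mathcal D=[A,B]$. Scenario $r=1,\dots,R$ has probability $p_r>0$, and prospect $j$ pays $x_{j,r}$ in it. We write $d:=N-1$ and use the convention $0^0=1$.

Let $\mathcal V_N$, $N\ge1$, consist of the functions $u=u^0$ on $\mathcal D$, taken together with derivatives $u^1,\dots,u^d$, such that

$$
\begin{gathered}
u^n(y)-u^n(x)=\int_x^y u^{n+1}(s)\,\mathrm ds,\quad 0\le n<d;\\
(-1)^{n+1}u^n\ge0,\quad 0\le n\le d;\\
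(-1)^du^d\text{ is non-decreasing}.
\end{gathered}\tag{1}
$$

The last derivative may jump, and its value at a jump can be any value compatible with (1). The set $\mathcal V_N$ is a convex cone. It contains the smooth class $\mathcal U_N$ of functions $u\in\mathcal C^N$ with $(-1)^{n+1}u^n\ge0$ for $0\le n\le N$. It also contains the piecewise polynomial functions with which [FP17] establish sufficiency. We write $\nabla u:=(u^0,\dots,u^d)$.

**Definition 1 (SD optimality).** Prospect $x_i$ is optimal of degree $N\ge1$ if some $u\in\mathcal V_N$, not constant on the set of outcomes, satisfies

$$
\sum_{r=1}^Rp_r\big(u(x_{i,r})-u(x_{j,r})\big)\ge0,\quad j=1,\dots,M.\tag{2}
$$

**Definition 2 (SD efficiency).** A convex combination $x^*$ of the prospects is efficient of degree $N\ge2$ if some $u\in\mathcal V_N$, with $u^1(x_r^*)>0$ for at least one $r$, satisfies

$$
\sum_{r=1}^Rp_r\,u^1(x_r^*)\,(x_r^*-x_{j,r})\ge0,\quad j=1,\dots,M.\tag{3}
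$$

This is the first-order formulation on which Theorem 2 of [FP17] is based. By concavity, (3) implies that $x^*$ maximizes expected utility over all convex combinations. The converse holds for differentiable $u$.

## 3 Local analysis

Fix $a<b$ in $\mathcal D$ and put $h:=b-a$. Vectors $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_d)$ and $\boldsymbol\beta=(\beta_0,\dots,\beta_d)$ represent candidate values of $\nabla u(a)$ and $\nabla u(b)$. Their Taylor polynomials differ by

$$
\Delta(x):=\sum_{n=0}^d\beta_n\frac{(x-b)^n}{n!}-\sum_{n=0}^d\alpha_n\frac{(x-a)^n}{n!}.
$$

For $n=0,\dots,d$, the quantities $\rho_n$ and $\sigma_n$ of [FP17, Eqs. 7 and 9] are

$$
\rho_n=-\frac{(d-n)!}{(a-b)^{N-n}}\,\Delta^{(n)}(a),\qquad
\sigma_n=\sum_{k=0}^n(-1)^k\binom nk\rho_k.\tag{4}
$$

We absorb a sign by setting $c_n:=(-1)^{d-n}\sigma_n$, and write $\mathbf c[\Delta]:=(c_0,\dots,c_d)$. The map $\Delta\mapsto\mathbf c[\Delta]$ is a linear bijection from the polynomials of degree at most $d$ onto $\mathbb R^N$, because it is triangular in the values $\Delta^{(n)}(a)$ with a non-zero diagonal.

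In this notation, the restrictions of [FP17, Eqs. 12 and 13] read

$$
c_n\ge0,\quad 0\le n\le d;\tag{5}
$$

$$
\sum_{k=0}^{2m}\binom{2m}k(-\varphi)^kc_{n+k}\ge0,\quad m\ge1,\ 0\le n\le d-2m,\ \varphi\ge0.\tag{6}
$$

Condition (6) is empty for $N\le2$. For $N=3,4$, it says that $c_n-2\varphi c_{n+1}+\varphi^2c_{n+2}\ge0$ for $\varphi\ge0$. Under (5), this inequality is automatic for $\varphi<0$. Hence, given (5), condition (6) is equivalent for $N\le4$ to the discriminant conditions

$$
c_{n+1}^2\le c_nc_{n+2},\quad 0\le n\le d-2.\tag{7}
$$

Together, (5) and (7) are finitely many linear and second-order cone constraints.

Our building blocks are the powers $Q_\theta(x):=(\theta-x)^d/d!$.

**Lemma 1 (Powers).** If $\theta=a+\lambda h$, then

$$
c_n[Q_\theta]=h^{-1}\lambda^{d-n}(1-\lambda)^n,\quad 0\le n\le d.\tag{8}
$$

Thus, an interior threshold $\theta$ gives a geometric sequence with ratio $(1-\lambda)/\lambda$. The threshold $b$ contributes only to the first entry, and the threshold $a$ only to the last.

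**Lemma 2 (Local necessity).** For $N\ge1$ and $u\in\mathcal V_N$, the pair $(\nabla u(a),\nabla u(b))$ satisfies (5) and (6).

**Lemma 3 (Three powers suffice).** If $N\le4$ and (5) and (6) hold, then there are $\theta\in(a,b)$ and $w_a,w_\theta,w_b\ge0$ with

$$
\Delta=w_aQ_a+w_\theta Q_\theta+w_bQ_b.\tag{9}
$$

## 4 Global analysis

Take nodes $z_1<\dots<z_T$ in $\mathcal D$, so that tied outcomes share one node. Attach a vector $\boldsymbol\alpha_t=(\alpha_{0,t},\dots,\alpha_{d,t})$ to each node. We call this array *feasible of degree $N$* if

- $(-1)^{n+1}\alpha_{n,t}\ge0$ for all $n$ and $t$;
- each pair $(\boldsymbol\alpha_t,\boldsymbol\alpha_{t+1})$ satisfies (5) and (6) on $[z_t,z_{t+1}]$.

These are the restrictions on preferences in the system of [FP17, Eq. 17].

**Proposition 1 (Global necessity).** For $N\ge1$ and $u\in\mathcal V_N$, the array $\boldsymbol\alpha_t=\nabla u(z_t)$ is feasible of degree $N$.

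**Proposition 2 (Global sufficiency).** Let $N\le4$ and $z_T=B$. Every feasible array of degree $N$ equals $(\nabla u(z_t))_{t=1}^T$ for some $u\in\mathcal V_N$. The function can be chosen piecewise polynomial of degree at most $d$, with at most one knot in each open subinterval $(z_t,z_{t+1})$.

For $N\ge2$, the function is

$$
u(x)=P_T(x)-\frac1{d!}\sum_{s=1}^{T-1}\sum_\theta w_{s,\theta}\,(\theta-x)_+^d,\tag{10}
$$

where $P_T$ is the Taylor polynomial of $\boldsymbol\alpha_T$ at $B$, and the inner sum runs over the three terms of (9) for $[z_s,z_{s+1}]$. For $N=4$, this uses two cubic pieces per subinterval, where [FP17] use three.

## 5 SD optimality conditions

Let the nodes include all outcomes of all prospects, and put $p^*_{j,t}:=\mathbb P[x_j=z_t]$.

**Theorem 1 (SD optimality).** If $x_i$ is optimal of degree $N\ge1$, then some feasible array of degree $N$, with $\alpha_{0,t}$ not constant across the outcomes, satisfies

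$$
\sum_{t=1}^T\alpha_{0,t}\,(p^*_{i,t}-p^*_{j,t})\ge0,\quad j=1,\dots,M.\tag{11}
$$

The converse holds for $N=1,2,3$, and for $N=4$ if $z_T=B$.

The bound $B$ can always be added as a node of probability zero. The theorem therefore gives an exact test for every choice problem of degree $N\le4$. The proof preserves all values $\alpha_{n,t}$ with $n\ge1$, so any normalization of these values carries over to the utility function.

## 6 SD efficiency conditions

As [FP17] observe, efficiency can be analyzed by applying the conditions of degree $N-1$ to $-u^1$. Let the nodes include all outcomes of $x^*$, and define $t(r)$ by $z_{t(r)}=x^*_r$.

**Theorem 2 (SD efficiency).** If $x^*$ is efficient of degree $N\ge2$, then there are numbers $\alpha_{n,t}$, $1\le n\le d$, such that the array $-(\alpha_{1,t},\dots,\alpha_{d,t})$, $t=1,\dots,T$, is feasible of degree $N-1$, some $\alpha_{1,t(r)}$ is positive, and

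$$
\sum_{r=1}^Rp_r\,\alpha_{1,t(r)}\,(x^*_r-x_{j,r})\ge0,\quad j=1,\dots,M.\tag{12}
$$

The converse holds for $N=2,3$, and for $N=4,5$ if $z_T=B$.

Again, $B$ can always be added as a node. By (7), the systems in both theorems are finite and convex at the degrees where the converse is asserted.

## 7 Illustration ($N=4$)

Take $\mathcal D=[a,b]=[0,1]$, $\boldsymbol\alpha=(-\tfrac13,\tfrac32,-5,11)$ and $\boldsymbol\beta=\mathbf 0$. Formula (4) gives $\boldsymbol\rho=(-2,-3,-5,-11)$ and $\mathbf c=(2,1,1,3)$, which satisfies (5) and (7).

The geometric sequence through the two middle entries is $(1,1,1,1)=8\,\mathbf c[Q_{1/2}]$. The surplus is $(1,0,0,2)=\mathbf c[Q_1]+2\,\mathbf c[Q_0]$. Hence

$$
u(x)=-\tfrac43\left(\tfrac12-x\right)_+^3-\tfrac16(1-x)^3 .
$$

This function has $u(0)=-\tfrac13$, $u^1(0)=\tfrac32$ and $u^2(0)=-5$, and all three vanish at $x=1$. Its third derivative steps down from $9$ to $1$ at $x=\tfrac12$. The endpoint values $u^3(0)=11$ and $u^3(1)=0$ extend this step function monotonically.

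## 8 Discussion

**Jumps and the upper bound.** The definitions in [FP17] require a continuous $u^d$, although the functions in their Eqs. 29, 39, 43 and 46 have jumps. Their systems also omit $B$ unless it is an outcome. Two examples show that sufficiency fails under either literal reading.

For optimality, let $\mathcal D=[0,4]$. Let $x_1,x_2,x_3$ take the values $0,1,2,3$ with probabilities $(4,4,4,4)/16$, $(3,7,1,5)/16$ and $(4,5,0,7)/16$. For $i=1$, condition (2) becomes

$$
u(3)-3u(2)+3u(1)-u(0)\le0,\qquad 3u(3)-4u(2)+u(1)\le0 .
$$

The first expression equals $\int_0^1[u^1(x+2)-2u^1(x+1)+u^1(x)]\,\mathrm dx$. For $N\ge3$, marginal utility is convex, so the first inequality forces it to be affine on $[0,3]$. The second expression then equals $2u^1(3)$. As $u^1$ is non-negative and non-increasing, $u^1(x)=\kappa(3-x)_+$ on $\mathcal D$ for some $\kappa\ge0$. If $u\in\mathcal C^2$, then $\kappa=0$.

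Consequently, no non-constant function in $\mathcal U_3$ or $\mathcal V_4$ supports $x_1$. Yet $-(3-x)_+^2$ solves the system for $N=3$, whether or not $B$ is a node. Likewise, the derivatives of $-(3-x)^2$ solve the system for $N=4$ on the nodes $0,1,2,3$.

For efficiency, let $\mathcal D=[-1,4]$ and take three equally likely scenarios, with $x^*=x_1=(0,1,2)$ and $x_2=(1,-1,4)$. Condition (3) becomes

$$
[u^1(0)-2u^1(1)+u^1(2)]+u^1(2)\le0 .
$$

For $N\ge3$, this forces $u^1(x)=\kappa(2-x)_+$ on $[0,4]$. Thus $\mathcal U_3$, $\mathcal V_4$ and $\mathcal V_5$ do not support $x^*$. Yet the derivatives of $-(2-x)^2$ solve the system on the nodes $0,1,2$ for each of these degrees.

Both phenomena are known in related settings. [CMP15] note that smoothness can obstruct convex interpolation. [WW25], building on [FP22], show that pairwise dominance depends on the upper bound from degree four onward.

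**Smooth utility.** Necessity applies to $\mathcal U_N$, because $\mathcal U_N\subset\mathcal V_N$. In the other direction, average each truncated power in (10) over thresholds in $[\theta,\theta+\varepsilon]$, using a smooth density. The result belongs to $\mathcal U_N$ and converges uniformly to $u$ as $\varepsilon\to0$. Smooth functions therefore satisfy (2) within any positive tolerance, and exactly if the inequalities for $j\ne i$ are strict. Applying the same averaging to $-u^1$ gives (3) within any positive tolerance. For optimality with $N=1$ and efficiency with $N=2$, there is no gap, since a finite monotone sequence has a smooth monotone interpolant.

**Trivial solutions.** It is not enough to ask for a non-zero array. For $N\ge2$, the array with $\alpha_{d,1}=(-1)^{d+1}$ and all other entries zero is feasible and satisfies (11) for every prospect. Theorem 1 therefore excludes constant utility levels, which is the stated purpose of the non-zero requirement in [FP17].

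**The printed efficiency system.** Substituting $-(\alpha_1,\dots,\alpha_d)$ and degree $N-1$ in (4) turns (5) and (6) into

$$
(-1)^{N-n-1}\sum_{k=0}^{2m}\binom{2m}k\varphi^k\varsigma_{n+k}\ge0,\qquad
\varsigma_n:=\sum_{k=1}^n(-1)^k\binom{n-1}{k-1}\rho_k,
$$

for $m\ge0$, $1\le n\le d-2m$ and $\varphi\ge0$. Eqs. 18 and 19 of [FP17] differ from this in two binomial coefficients and in the leading sign. These are misprints relative to the reduction described there. For $N=2$, the printed sign would make marginal utility non-decreasing, and their Eq. 53 has the correct sign.

**The limit of the construction.** Proposition 2 does not extend to $N=5$. The sequence $\mathbf c=(8,2,1,1,1)$ satisfies (5) and (7), and the remaining expression in (6) is $(\varphi-2)^2(\varphi^2+2)\ge0$. With $\boldsymbol\beta=\mathbf0$, inverting (4) gives $\rho_n=\sum_k\binom nkc_k>0$, so $\boldsymbol\alpha$ has the required signs.

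This sequence has $c_2-2c_3+c_4=0$ and $c_1-2c_2+c_3=1$. For the sequence (8), these two expressions are proportional to $(1-\lambda)^2(2\lambda-1)^2$ and $\lambda(1-\lambda)(2\lambda-1)^2$. The first is non-negative, and the second vanishes wherever the first does. Hence $\mathbf c$ is not a non-negative mixture of the sequences (8). By (13) below, no $u\in\mathcal V_5$ has these derivative values.

## Appendix A: Formal proofs

**Proof of Lemma 1.** We have $Q_\theta^{(k)}(a)=(-1)^k(\lambda h)^{d-k}/(d-k)!$, so (4) gives $\rho_k=(-1)^d\lambda^{d-k}/h$. By the binomial theorem, $\sigma_n=(-1)^d\lambda^{d-n}(\lambda-1)^n/h$. Multiplying by $(-1)^{d-n}$ yields (8). □

**Proof of Lemma 2.** Fix $x$ and differentiate $\sum_{n=0}^du^n(\theta)(x-\theta)^n/n!$ with respect to $\theta$, in the Stieltjes sense. All terms cancel except $\frac{(x-\theta)^d}{d!}\,\mathrm du^d(\theta)$. Integrating over $[a,b]$ gives Taylor's formula

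$$
\Delta=\int_a^bQ_\theta\,\mathrm d\mu(\theta),\qquad \mu:=(-1)^du^d .\tag{13}
$$

Since $\mu$ is non-decreasing and (5) and (6) are linear in $\Delta$, it suffices to check them for $Q_\theta$ with $\theta\in[a,b]$. By (8), condition (5) holds, and the sum in (6) equals

$$
h^{-1}\lambda^{d-n-2m}(1-\lambda)^n\big(\lambda-\varphi(1-\lambda)\big)^{2m}\ge0.\qquad\square
$$

**Proof of Lemma 3.** By (8), $\mathbf c[Q_b]$ and $\mathbf c[Q_a]$ are positive multiples of the first and last unit vectors. If $c_n=0$ for all $0<n<d$, these two powers suffice. This covers $N=1,2$.

Otherwise, $N\in\{3,4\}$, and (7) forces both $c_1>0$ and $c_2>0$. Put

$$
g_n:=c_1\left(\frac{c_2}{c_1}\right)^{n-1},\qquad \theta:=a+\frac{c_1}{c_1+c_2}\,h .
$$

By (8), $\mathbf g$ is a positive multiple of $\mathbf c[Q_\theta]$. It agrees with $\mathbf c$ at $n=1,2$. By (7), $g_0=c_1^2/c_2\le c_0$ and, if $N=4$, $g_3=c_2^2/c_1\le c_3$. Hence $\mathbf c-\mathbf g$ is a non-negative combination of $\mathbf c[Q_b]$ and $\mathbf c[Q_a]$. As $\mathbf c[\cdot]$ is linear and one-to-one, (9) follows. □

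**Proof of Proposition 1.** The signs are part of (1), and Lemma 2 applies to each subinterval. □

**Proof of Proposition 2.** Let $P_t$ be the Taylor polynomial of $\boldsymbol\alpha_t$ at $z_t$. By Lemma 3, $P_{s+1}-P_s=\sum_\theta w_{s,\theta}Q_\theta$, with non-negative weights and three thresholds in $[z_s,z_{s+1}]$, one of them interior. For $n=0,\dots,d$, define

$$
u^n(x):=P_T^{(n)}(x)-\sum_{s=1}^{T-1}\sum_\theta w_{s,\theta}\,Q_\theta^{(n)}(x)\,\mathbb I(x\le\theta,\ x<z_{s+1}).
$$

The polynomial $P_T(x)=-\sum_n|\alpha_{n,T}|(B-x)^n/n!$ satisfies (1). So does each term $-Q_\theta\,\mathbb I$. Indeed, its $n$th derivative is $(-1)^{n+1}(\theta-x)^{d-n}/(d-n)!$ to the left of $\theta$ and zero to the right. This is continuous for $n<d$, and a step in the required direction for $n=d$. Thus $u\in\mathcal V_N$.

At $x=z_t$, the indicator equals one exactly when $s\ge t$. The sum therefore telescopes:

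$$
u^n(z_t)=P_T^{(n)}(z_t)-\sum_{s=t}^{T-1}(P_{s+1}-P_s)^{(n)}(z_t)=P_t^{(n)}(z_t)=\alpha_{n,t}.\qquad\square
$$

**Proof of Theorem 1.** With $\boldsymbol\alpha_t=\nabla u(z_t)$, conditions (2) and (11) coincide. Proposition 1 gives necessity, and Proposition 2 gives sufficiency when $z_T=B$.

If $z_T<B$ and $N\le3$, apply Proposition 2 on $[A,z_T]$. Continue $u$ to $B$ with constant slope $u^1(z_T)$, or with slope zero if $N=1$. Then subtract a constant so that $u\le0$. The result satisfies (1), and the constant does not affect (2). □

**Proof of Theorem 2.** If $u\in\mathcal V_N$, then $v:=-u^1\in\mathcal V_{N-1}$. Conversely, if $v\in\mathcal V_{N-1}$, then $u(x):=\int_x^Bv(s)\,\mathrm ds$ belongs to $\mathcal V_N$, with $u^1=-v$. With $\alpha_{1,t}=-v(z_t)$, conditions (3) and (12) coincide. Proposition 1 at degree $N-1$ gives necessity, and Proposition 2 gives sufficiency when $N\le5$ and $z_T=B$.

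If $z_T<B$ and $N\le3$, construct $v$ on $[A,z_T]$ and continue it as a constant, which keeps it in $\mathcal V_{N-1}$. □
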